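# A Volume Proof of Approximation Rates for Distribution Free Learning with Exponentially Mixing Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the theorem of Kurdila and Xu on least squares regression from exponentially strongly mixing observations. For a regressor $f_\rho$ of approximation order $r$ and a process with rate of concentration $a$, their theorem gives an exponential tail bound for the error of the empirical estimate $f_{\mathbf z}$, and hence**

$$\mathrm E\,\|f_\rho-f_{\mathbf z}\|_{L^2(\rho_X)}\le C\Big(\frac{\ln a}{a}\Big)^{\frac r{2r+1}}.$$

**Our proof uses no covering numbers, ratio estimates or peeling, and it quotes no concentration inequality. It rests on one observation: if least squares fails in dimension $n$, then the sample misjudges at least a fraction $1/(1+8^n)$, by volume, of the nearly optimal hypotheses. With a slightly larger hypothesis space, the same proof removes the logarithm.**

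## I. Introduction

Convergence rates for least squares are usually derived from a uniform deviation bound, which says that the sample is unlikely to misjudge the risk of even one hypothesis. Cucker and Smale [5] and DeVore, Kerkyacharian, Picard and Temlyakov [6] took this route for independent and identically distributed (IID) observations. Kurdila and Xu [11] carried it over to exponentially mixing Markov chains.

For the main theorem of [11], a deviation bound for one fixed hypothesis is enough. By convexity, a sample that produces a poor estimate must misjudge a set of hypotheses of substantial volume. The expected volume of that set can be computed one hypothesis at a time.

### A. Learning Theory: The Least Squares Problem

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be compact. Let $\rho$ be a probability measure on $Z=X\times Y$, with marginal $\rho_X$ and regressor $f_\rho(x)=\int_Y y\,\rho(dy|x)$. We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$ and $\|\cdot\|_\infty$ for that of $C(X)$. For a sample $\mathbf z=(z_1,\dots,z_m)$ with $z_i=(x_i,y_i)$, the risk and the empirical risk are

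$$\mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Since $y-f_\rho(x)$ has conditional mean zero,

$$\mathcal E(f)=\|f-f_\rho\|^2+\mathcal E(f_\rho).\tag{1}$$

Given a nonempty compact convex set $\mathscr H\subset C(X)$, let $f_{\mathscr H}$ minimize $\mathcal E$ over $\mathscr H$. Let $f_{\mathbf z}$ be any measurably chosen minimizer of $\mathcal E_{\mathbf z}$ over $\mathscr H$. The corresponding excess risks are

$$\mathcal E_{\mathscr H}(f)=\mathcal E(f)-\mathcal E(f_{\mathscr H}),\qquad \mathcal E_{\mathscr H,\mathbf z}(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_{\mathscr H}).$$

### B. Approximation Rates for IID Measurements

Theorem C* of [5] bounds $\mathcal E_{\mathscr H}(f_{\mathbf z})$ in terms of the covering number $\mathscr N(\mathscr H,\delta)$, the least number of closed $\delta$-balls of $C(X)$ that cover $\mathscr H$. Applied to a ball in a finite dimensional space, it yields the rate $(\ln m/m)^{r/(2r+1)}$ of [6, Theorem 4.1].

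The logarithm comes from the cover, and for IID data it is known to be removable. Koltchinskii [10] uses local Rademacher complexities. Audibert and Catoni [1] use PAC-Bayesian localization. Puchkin and Zhivotovskiy [13] treat convex sets and more general losses by symmetrization, peeling, chaining and Talagrand's inequality.

### C. Learning from Dependent Measurement Processes

The argument of [11] starts from the Bernstein inequality of Modha and Masry [12]. It derives a ratio estimate for one hypothesis, shows that the ratio is stable under perturbation, and sums over a cover. The last stage requires a covering estimate in finite dimensions and a balance of the resulting logarithmic terms. For that stage, [11] refers to [6].

The closest alternatives we know are the oracle inequalities of Steinwart and Christmann [14] and of Hang, Feng, Steinwart and Suykens [7]. They also combine a Bernstein inequality for mixing processes with a cover, and [7] adds peeling. Under other hypotheses one can do better than the effective sample size $a$ used here. See [3] for linear regression under small-ball and distributional conditions, and [15] for $\beta$-mixing data after a burn-in.

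### D. Results in this Paper

Throughout, each $z_i$ has law $\rho$ and the process satisfies the exponential mixing condition (6) of Section II. That section defines the rate of concentration $a$ and the constant $c=1+4e^{-2}\overline\alpha$, both exactly as in [11]. The stationary chains of [11] are a special case, and we never use the Markov property.

**Theorem 1:** *Suppose that $Y\subset[-M,M]$. Let $r>0$, $1\le s\le a$ and $n=\lceil s^{1/(2r+1)}\rceil$. Suppose that $f_\rho\in C(X)$ lies within uniform distance $C_1n^{-r}$ of a subspace $\mathscr L_n\subset C(X)$ of dimension at most $n$. Put*

$$\mathscr H=\{f\in\mathscr L_n:\|f\|_\infty\le M+C_1\},\qquad M_1=2M+C_1 .$$

*Then for every $\eta\ge\eta_m:=84M_1s^{-r/(2r+1)}$,*

$$\operatorname{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le c\,\exp\Big(-\frac{a\eta^2}{1152M_1^2}\Big),\tag{2}$$

*and consequently*

$$\mathrm E\,\|f_\rho-f_{\mathbf z}\|\le(84+31c)\,M_1\,s^{-r/(2r+1)}.\tag{3}$$

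For $a\ge e$, the choice $s=a/\ln a$ is the main result of [11], its Theorem 3. It has the same estimator, tail bound and rate, with the dimension rounded up to an integer and $M$ the bound on the outputs, as in [6]. The choice $s=a$ gives the better rate $a^{-r/(2r+1)}$.

Theorem 1 follows from part (i) of the next result.

**Theorem 2:** *Let $\mathscr H\subset C(X)$ be nonempty, compact and convex. Suppose that each $f\in\mathscr H$ satisfies $|f(x)-y|\le M$ almost everywhere. Then $\|f_{\mathbf z}-f_{\mathscr H}\|^2\le\mathcal E_{\mathscr H}(f_{\mathbf z})$, and the following hold for all $\varepsilon>0$.*

*(i) If $\mathscr H$ lies in a subspace of dimension at most $n$, where $n\ge1$, then*

$$\operatorname{Prob}\{\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon\}\le c\,e^{3n}\,e^{-a\varepsilon/(288M^2)}.\tag{4}$$

*(ii) With no assumption on the dimension,*

$$\operatorname{Prob}\{\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon\}\le c\,\mathscr N\Big(\mathscr H,\frac{\varepsilon}{6M}\Big)\,e^{-a\varepsilon/(288M^2)}.\tag{5}$$

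Part (ii) is not needed for Theorem 1. It takes a few more lines and contains the other result of [11], its Theorem 2, which has the same exponent and the smaller radius $\varepsilon/(24M)$.

Several ideas in the proof are borrowed. Lemma 1 is a pared-down form of the argument of Modha and Masry [12], and its covariance bound is classical [9]. Moving a minimizer to the boundary of a neighborhood is a standard use of convexity [8]. Averaging over hypotheses in place of a union bound is the PAC-Bayesian principle [1]. Shrinking a convex set toward a good point and counting volume appears in the analysis of universal portfolios by Blum and Kalai [2]. Step (2) below can also be viewed as an elementary relative of the Remez-type inequality of Brudnyi and Ganzburg [4]. Our contribution is the direct proof of (4) that these ideas give together, which we have not seen elsewhere.

## II. Measurement Process

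For $j\ge1$, let $\alpha(j)$ be the supremum of

$$|\operatorname{Prob}(A\cap B)-\operatorname{Prob}(A)\operatorname{Prob}(B)|$$

over all $i$, all $A\in\sigma(z_1,\dots,z_i)$ and all $B\in\sigma(z_{i+j},z_{i+j+1},\dots)$. We assume that, for some $\overline\alpha,\beta,\gamma>0$,

$$\alpha(j)\le\overline\alpha\,e^{-\gamma j^\beta},\qquad j\ge1,\tag{6}$$

and we set

$$k=\big\lceil(8m/\gamma)^{1/(\beta+1)}\big\rceil,\qquad a=\lfloor m/k\rfloor,\qquad c=1+4e^{-2}\overline\alpha .$$

Theorem 2 is trivial if $a=0$, so we assume $a\ge1$. Since $\gamma k^\beta\ge8m/k\ge8a$, we have $\alpha(k)\le\overline\alpha e^{-8a}$. Mixing enters only through the following lemma.

**Lemma 1:** *Let $W:Z\to\mathbb R$ satisfy $|W|\le1$ almost everywhere, $\int W\,d\rho=0$ and $\int W^2d\rho\le v$. Then*

$$\mathrm E\exp\Big(\frac1k\sum_{i=1}^mW(z_i)\Big)\le c\,e^{2av}.$$

*Proof:* Let $U$ and $V$ take values in $[0,1]$, with $U$ a function of $z_1,\dots,z_i$ and $V$ a function of $z_{i+k}$. Then

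$$\operatorname{Cov}(U,V)=\int_0^1\!\!\int_0^1\operatorname{Cov}\big(\mathbf 1_{\{U>t\}},\mathbf 1_{\{V>t'\}}\big)\,dt\,dt'\le\alpha(k).$$

Split $\{1,\dots,m\}$ into its $k$ residue classes modulo $k$. A class $I$ has $\ell\le a+1\le 2a$ elements. Apply the covariance bound $\ell-1$ times to $\prod_{i\in I}e^{W(z_i)-1}$, each time detaching the last factor, and multiply by $e^\ell$. This gives

$$\mathrm E\exp\Big(\sum_{i\in I}W(z_i)\Big)\le\Big(\int e^Wd\rho\Big)^{\ell}+(\ell-1)e^\ell\alpha(k).$$

The first term is at most $e^{2av}$, because $e^w\le1+w+w^2$ for $|w|\le1$. The second is at most $\overline\alpha\,ae^{1-7a}\le\overline\alpha e^{-6}$. Their sum is therefore at most $ce^{2av}$. To finish, average over the $k$ classes and use the convexity of the exponential. ■

*Remark:* The statement of Theorem 3 in [11] does not display the dependence of its prefactors on $\overline\alpha$, but that dependence is unavoidable. Take $x_i\equiv0$, and let $y_i$ be the stationary chain on $\{\pm1\}$ that changes sign with probability $p<1/2$. Then $f_\rho=0$ and $\alpha(j)\le(1-2p)^j$, so (6) holds with $\beta=1/2$, $\gamma=1$ and some $\overline\alpha=\overline\alpha(p)$. If $\mathscr L_n$ contains the constants, then $\|f_{\mathbf z}\|=1$ with probability at least $(1-p)^{m-1}$. For $p=m^{-2}$ this probability tends to $1$ while $a\to\infty$.

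## III. Proofs

*Proof of Theorem 2:* There are three steps. The first shows that a fixed, nearly optimal hypothesis is rarely misjudged. The second shows that many such hypotheses are misjudged whenever $f_{\mathbf z}$ is poor. The third integrates over the hypotheses.

Expanding the square gives, for $0\le t\le1$,

$$\mathcal E_{\mathscr H}\big((1-t)f+tg\big)=(1-t)\mathcal E_{\mathscr H}(f)+t\,\mathcal E_{\mathscr H}(g)-t(1-t)\|f-g\|^2.\tag{7}$$

For $f=f_{\mathscr H}$ and $g\in\mathscr H$ the left side is nonnegative. Dividing by $t$ and letting $t\downarrow0$ yields

$$\|g-f_{\mathscr H}\|^2\le\mathcal E_{\mathscr H}(g),\qquad g\in\mathscr H,\tag{8}$$

which proves the first assertion. Now put

$$K=\{g\in\mathscr H:\mathcal E_{\mathscr H}(g)\le\varepsilon\},\qquad \Delta_{\mathbf z}=\mathcal E_{\mathscr H}-\mathcal E_{\mathscr H,\mathbf z}.$$

The set $K$ is nonempty, compact and convex, and it does not depend on the sample.

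**Step (1):** We show that for each $g\in K$ and either choice of sign,

$$\operatorname{Prob}\{\pm\Delta_{\mathbf z}(g)\ge\varepsilon/3\}\le c\,e^{-a\varepsilon/(288M^2)}.\tag{9}$$

The function $F(x,y)=(g(x)-y)^2-(f_{\mathscr H}(x)-y)^2$ satisfies $|F|\le M^2$ and $|F|\le2M|g-f_{\mathscr H}|$ almost everywhere. By (8), $\int F^2d\rho\le4M^2\varepsilon$. So Lemma 1 applies with

$$W=\pm\frac{\int F\,d\rho-F}{48M^2},\qquad v=\frac{\varepsilon}{576M^2}.$$

On the event in (9),

$$\frac1k\sum_{i=1}^mW(z_i)=\frac mk\cdot\frac{\pm\Delta_{\mathbf z}(g)}{48M^2}\ge4av .$$

By Markov's inequality this event has probability at most $ce^{2av-4av}$, which is (9).

**Step (2):** Fix a sample with $\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon$. The convex function $\mathcal E_{\mathscr H,\mathbf z}$ is nonpositive at $f_{\mathscr H}$ and at $f_{\mathbf z}$. By continuity, the segment joining them contains a point $u$ with

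$$\mathcal E_{\mathscr H}(u)=\varepsilon,\qquad\mathcal E_{\mathscr H,\mathbf z}(u)\le0.\tag{10}$$

Shrink $K$ toward $u$ by the map $T:K\to K$, $Tg=\frac78u+\frac18g$. For $g\in K$, (8) gives $\|u-g\|^2\le4\varepsilon$. Hence (7) and the convexity of $\mathcal E_{\mathscr H,\mathbf z}$ give, respectively,

$$8\,\mathcal E_{\mathscr H}(Tg)\ge\mathcal E_{\mathscr H}(g)+\tfrac72\varepsilon,\qquad 8\,\mathcal E_{\mathscr H,\mathbf z}(Tg)\le\mathcal E_{\mathscr H,\mathbf z}(g).$$

Subtracting, we get $8\Delta_{\mathbf z}(Tg)-\Delta_{\mathbf z}(g)>3\varepsilon$. Thus, *for every $g\in K$, at least one of $g$ and $Tg$ belongs to the set of misjudged hypotheses*

$$B_{\mathbf z}=\{h\in K:|\Delta_{\mathbf z}(h)|\ge\varepsilon/3\}.$$

**Step (3):** In case (i), let $\mu$ be Lebesgue measure on the affine hull of $K$, normalized so that $\mu(K)=1$. If $K$ is a single point, $\mu$ is the point mass. The map $T$ multiplies volumes by $8^{-\dim K}\ge8^{-n}$, and Step (2) says that $K=B_{\mathbf z}\cup T^{-1}(B_{\mathbf z})$. Therefore

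$$\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon\quad\Longrightarrow\quad(1+8^n)\,\mu(B_{\mathbf z})\ge1 .$$

The function $\Delta_{\mathbf z}(g)$ is jointly continuous in $(\mathbf z,g)$, and $\mu$ does not depend on $\mathbf z$. Markov's inequality and Fubini's theorem now give

$$\operatorname{Prob}\{\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon\}\le(1+8^n)\,\mathrm E\,\mu(B_{\mathbf z})=(1+8^n)\int_K\operatorname{Prob}\{|\Delta_{\mathbf z}(g)|\ge\varepsilon/3\}\,\mu(dg).$$

Since $2(1+8^n)\le18^n\le e^{3n}$, inequality (4) follows from (9).

For (ii), take a minimal cover of $\mathscr H$ by balls of radius $\varepsilon/(6M)$. In each ball that meets $\{g\in\mathscr H:\mathcal E_{\mathscr H}(g)=\varepsilon\}$, fix one point of that set. As $\mathscr H$ is separable, almost surely $|f(x_i)-y_i|\le M$ for all $i$ and all $f\in\mathscr H$ at once. If $\mathcal E_{\mathscr H}(f_{\mathbf z})\ge\varepsilon$, then the point $u$ of (10) shares a ball with one of the chosen points $g$, and so

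$$\mathcal E_{\mathscr H,\mathbf z}(g)\le\mathcal E_{\mathscr H,\mathbf z}(u)+2M\|g-u\|_\infty\le2\varepsilon/3 .$$

Thus $\Delta_{\mathbf z}(g)\ge\varepsilon/3$. Summing (9) over the chosen points gives (5). ■

*Proof of Theorem 1:* Choose $g\in\mathscr L_n$ with $\|g-f_\rho\|_\infty\le C_1n^{-r}$. Since $|f_\rho|\le M$, we have $g\in\mathscr H$. For $\eta\ge\eta_m$ we have $C_1n^{-r}\le\eta/84$, so (1) gives

$$\|f_{\mathbf z}-f_\rho\|^2=\mathcal E_{\mathscr H}(f_{\mathbf z})+\|f_{\mathscr H}-f_\rho\|^2\le\mathcal E_{\mathscr H}(f_{\mathbf z})+\|g-f_\rho\|^2\le\mathcal E_{\mathscr H}(f_{\mathbf z})+\eta^2/2 .$$

The set $\mathscr H$ is compact and convex, and $|f(x)-y|\le M_1$ for all $f\in\mathscr H$. Applying (4) with $M_1$ in place of $M$ and $\varepsilon=\eta^2/2$, we obtain

$$\operatorname{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le c\,\exp\Big(3n-\frac{a\eta^2}{576M_1^2}\Big).$$

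This implies (2), because $a\ge s\ge1$ and $84^2\ge6\cdot1152$ give

$$\frac{a\eta^2}{1152M_1^2}\ge6s^{1/(2r+1)}\ge3n .$$

Finally, integrating the tail gives

$$\mathrm E\,\|f_\rho-f_{\mathbf z}\|\le\eta_m+c\int_0^\infty e^{-a\eta^2/(1152M_1^2)}\,d\eta=\eta_m+cM_1\sqrt{288\pi/a}.$$

Since $\sqrt{288\pi}<31$ and $a^{-1/2}\le s^{-r/(2r+1)}$, this proves (3). ■
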